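\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\f}[1]{\hat f^{(#1)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{\bf Sharp Limits of Successive Projection\\ for Low-Rank Basis Hunting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank meta-analysis writes the function of each study as a convex combination of $K$ basis functions and recovers them with the functional successive projection algorithm (fSPA). We determine how much estimation error and impurity this algorithm tolerates in the worst case. Suppose that the bases have norm at most $D$ and smallest singular value at least $\sigma$, that each function is observed with error at most $\beta$, and that each basis has weight at least $1-\delta$ in some study. Let $K\ge3$ and $\kappa=D/\sigma\ge32$. In $L^2[0,1]$, the error tolerated when $\delta=0$ has exact order $\sigma/(\sqrt K+\kappa)$, which improves the standing guarantee $\sigma/(\sqrt K\kappa^2)$. The impurity tolerated when $\beta=0$ has exact order $\min\{\kappa^{-2},(\kappa^2K)^{-1/3}\}$. Both statements follow from matching bounds, joint in $\beta$ and $\delta$, that we prove in every $L^p[0,1]$ with $1<p<\infty$. For $p=1$ and $p=\infty$, the tolerance is zero. We then give a different method, which takes the bounds $\beta>0$ and $\delta$ as inputs and solves $O(m^2)$ convex programs for $m$ studies. It succeeds in any norm whenever $\delta+\beta/\sigma\le1/32$. In $L^p$, no selection rule can weaken this condition by more than a constant factor.
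\end{abstract}

\begin{center}
Keywords: approximate purity; meta-analysis; separable matrix factorization;\\ uniform convexity; vertex hunting
\end{center}

\section{Introduction}

A growing part of evidence synthesis concerns functions, such as regression curves and conditional treatment effects. \citet{shi} propose to model the functions of different studies as convex combinations of a few latent bases. Their method, \textsc{MetaHunt}, estimates the bases by selecting $K$ of the reported functions. The selection is made by fSPA, a functional version of the successive projection algorithm (SPA) of \citet{araujo}, after a denoising step.

However, the reported functions are estimates, and no study need coincide with a basis. \citet{shi} therefore allow both estimation error and approximate purity. They also permit any function norm in the algorithm, although their guarantee is for $L^2$. This leaves three questions. How large may the estimation error be? How far from pure may the best studies be? Which norms can be used?

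In this paper, we answer these questions for worst-case inputs in the $L^p$ spaces. Let $\beta$, $\delta$, $D$, $\sigma$ and $\kappa$ be as in the abstract. We measure performance by the largest weight that a selected study places outside the basis that it is meant to represent. For $1<p<\infty$ and $q=\max\{p,2\}$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\Big(\delta+\frac{\beta}{D}\Big)\Big\{\kappa\big(1+\delta\sqrt K\big)\Big\}^{q}.
\end{equation}
Suppose that $K\ge3$ and $\kappa\ge32$. While $\beta\sqrt K/\sigma$ stays below a small constant, the worst-case selection error of fSPA in $L^p[0,1]$ has order $\min\{1,\Gamma\}$, with constants depending only on $p$. Once $\beta\sqrt K\ge\sigma$, fSPA can miss a basis entirely. The factor $1+\delta\sqrt K$ arises because small impurities in the studies already selected can add up and make the remaining bases nearly parallel. In $L^2$, for fixed $\kappa$, this causes failure at impurity of order $K^{-1/3}$, even without estimation error.

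These limits are specific to the algorithm. We give a selection rule that, given $\beta>0$ and $\delta$, has error at most $9(\delta+\beta/\sigma)$ in any norm, provided $\delta+\beta/\sigma\le1/32$. Neither $K$ nor $\kappa$ appears. When pure studies exist and $\beta$ is below a fixed fraction of the separation between the bases, its error is within a factor of four of the best possible for every family of bases.

\paragraph{Related Literature}~\\
\noindent
The standard robustness guarantee for SPA is due to \citet{gv14}. With pure observations in Euclidean space, they bound the basis error by $O(\kappa^2\beta)$ when $\beta\lesssim\sigma/(\sqrt K\kappa^2)$. \citet{bg} show that this error bound is tight for $K\ge3$. They also raise the admissible noise to order $\sigma/\kappa$ for the first step and for $K=2$, and obtain the corresponding result for a translated variant with $K\le3$. To our knowledge, the condition of \citet{gv14} has remained the best valid one for general $K$. We replace it with $\beta\lesssim\sigma/(\sqrt K+\kappa)$ and show that this cannot be improved.

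\citet{jin} analyze SPA through the geometry of the simplex, and Theorem~A1 of \citet{shi} carries their argument to $L^2$. We share with these papers and with \citet{bg} the idea of controlling the weights of the selected point at each step. The bounds of \citet{jin} and \citet{shi} involve a $(K-1)$-th singular value, and \citet{bg} observe that such a bound fails for linearly dependent vertices. The noise condition in Theorem~A1 is also free of $K$. We show that this fails even for orthonormal bases. In general Banach spaces, the fSPA selection rule is the greedy algorithm of \citet{dpw}, who study approximation by the span of the selected points.

Other methods have different guarantees under exact purity. Preconditioning SPA with a minimum-volume ellipsoid tolerates noise of order $\sigma/K^{3/2}$ \citep{gv15}. Let $\alpha\ge\sigma$ be the smallest distance from a vertex to the convex hull of the others. The ``robust loner'' method of \citet{agkm} tolerates noise of order $\alpha^2/D$, stated there in $\ell_1$ with $D=1$. Linear programming reaches a threshold linear in the separation if the mixed observations stay away from the vertices \citep{gl}, a condition that continuous weight models typically violate. Our method adapts the loner test of \citet{agkm}, replacing their balls by scaled copies of the convex hull of the data. It tolerates any noise below $\alpha/28$, with no condition on the mixed observations. We know of no earlier method with a threshold of this order that avoids a search over $K$-subsets.

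\section{The Setup and Assumptions}

Let $(X,\|\cdot\|)$ be a real normed space of functions. There are $K\ge2$ unknown bases $g_1,\dots,g_K\in X$. We write $Ga=\sum_ka_kg_k$ for $a\in\R^K$, and $\cS=\conv\{g_1,\dots,g_K\}$. Study $i\in\{1,\dots,m\}$ has an unknown weight vector $\pi_i$ in the probability simplex $\Delta_{K-1}$ and reports $\f{i}\in X$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ always refer to finite vectors.

\subsection{Estimation error and purity}

\begin{assumption}[Bounded estimation error]\label{a:error}
For every $i$, $\|\f{i}-G\pi_i\|\le\beta$.
\end{assumption}

\begin{assumption}[Approximate purity]\label{a:pure}
For every $k$, some study $\nu_k$ has $\pi_{\nu_kk}\ge1-\delta$, where $0\le\delta\le1/2$.
\end{assumption}

These are deterministic versions of the assumptions of \citet{shi}. Suppose, as they do, that the mean squared errors are uniformly $O(n_{\min}^{-r})$ and that $m=o(n_{\min}^a)$ for some $a<r$, where $n_{\min}$ is the smallest sample size. By Markov's inequality and a union bound, Assumption~\ref{a:error} then holds in $L^2$ with $\beta=n_{\min}^{(a-r)/2}$, with probability tending to one.

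A selection rule returns $K$ studies $i_1,\dots,i_K$. Its \emph{selection error} is
\[
\cL=\max_{1\le k\le K}(1-\pi_{i_kk}),
\]
with the selected studies ordered so as to minimize this quantity. The rule \emph{succeeds} if $\cL<1/2$, that is, if every basis has majority weight in one of the selected studies.

\subsection{Geometry of the bases and the norm}

\begin{assumption}[Conditioning]\label{a:cond}
We have $\max_k\|g_k\|\le D$ and $\|Ga\|\ge\sigma\|a\|_2$ for all $a\in\R^K$, where $\sigma>0$. We write $\kappa=D/\sigma$.
\end{assumption}

Under Assumptions~\ref{a:error} and~\ref{a:cond}, the estimates $\hat g_k=\f{i_k}$ satisfy
\begin{equation}\label{eq:norm}
\max_k\|\hat g_k-g_k\|\le\beta+2D\cL .
\end{equation}

\begin{assumption}[Uniform convexity]\label{a:uc}
There are $q\ge2$ and $0<\lambda\le1$ such that $\|(x+y)/2\|\le1-\lambda\|x-y\|^q$ whenever $\|x\|,\|y\|\le1$.
\end{assumption}

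For $1<p<\infty$, every $L^p$ space satisfies Assumption~\ref{a:uc} with $q=\max\{p,2\}$ and $\lambda$ depending only on $p$ \citep{clarkson,hanner}. The theorems of Section~\ref{sec:opt} need neither Assumption~\ref{a:cond} nor Assumption~\ref{a:uc}.

\section{The Limits of Basis Hunting via fSPA}\label{sec:spa}

We first state the algorithm in a form that applies to any norm. In $L^2$, it is Algorithm~1 of \citet{shi} without the denoising step, which we discuss below.

\begin{algo}[fSPA]
Set $V_0=\{0\}$. For $s=1,\dots,K$, choose $i_s$ to maximize $\dist(\f{i},V_{s-1})$, and let $V_s$ be the span of $\f{i_1},\dots,\f{i_s}$.
\end{algo}

All results in this section hold for every way of breaking ties.

\subsection{Guarantee for basis recovery}

\begin{theorem}[Upper bound for fSPA]\label{thm:upper}
Suppose that Assumptions~\ref{a:error}--\ref{a:uc} hold, and define $\Gamma$ by Equation~\eqref{eq:Gamma}. There are $c,C>0$, depending only on $(q,\lambda)$, such that if $\beta\sqrt K\le c\sigma$ and $\Gamma\le c$, then fSPA succeeds and
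\[
\cL\le C\Gamma,\qquad \max_k\|\hat g_k-g_k\|\le CD\Gamma .
\]
\end{theorem}

For $q=2$ and $\delta=0$, the basis error is $O(\kappa^2\beta)$, as in \citet{gv14}, but the bound now holds up to $\beta\asymp\sigma/(\sqrt K+\kappa)$. In this range, $\|\hat g_k-g_k\|$ may be far larger than $\sigma$, so an induction on the basis errors is not available. We run the induction on the weights instead. The main observation is that a basis can attract a large share of the weight error only at steps where it is close to the basis being selected. Between any two such steps, the largest residual norm falls by half. These errors therefore sum geometrically.

\citet{shi} assume only affine independence, measured by the largest $\sigma_*$ such that $\|Ga\|\ge\sigma_*\|a\|_2$ whenever $\sum_ka_k=0$. In $L^2$, this case is covered by the known device of appending a constant coordinate \citep[see][]{bg}. If we append the value $D$ to every function, Theorem~\ref{thm:upper} applies with $(\sqrt2D,\sigma_*/\sqrt3)$ in place of $(D,\sigma)$. To see this, write $a=a_0+t\mathbf 1/K$ with $t=\sum_ka_k$. Then $\sigma_*\|a_0\|_2\le\|Ga\|+|t|D$ and $\sigma_*^2\le2D^2$, so $\sigma_*^2\|a\|_2^2\le3(\|Ga\|^2+t^2D^2)$.

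\subsection{Matching examples}

\begin{theorem}[Lower bound for fSPA]\label{thm:lower}
Let $X=L^p[0,1]$, and fix $K\ge3$, $D\ge\sigma>0$, $\beta\ge0$ and $0\le\delta\le1/2$. In each case below, there is an input with $K+1$ studies that satisfies Assumptions~\ref{a:error}--\ref{a:cond} and on which fSPA has the stated error.
\begin{itemize}
\item[(a)] If $1\le p\le\infty$ and $\beta\sqrt K\ge\sigma$, then $\cL\ge1-1/K$.
\item[(b)] If $1<p<\infty$ and $\kappa\ge32$, then $\cL\ge\min\{1/2,c_q\Gamma\}$, where $q=\max\{p,2\}$ and $c_q=1160^{-q}/17$.
\item[(c)] If $p\in\{1,\infty\}$, $\kappa\ge32$ and $\beta+\delta>0$, then $\cL\ge1/2$.
\end{itemize}
\end{theorem}

Thus, both conditions of Theorem~\ref{thm:upper} and its bound on $\cL$ are sharp up to constants. When $\delta=0$, we have $\Gamma=\beta\kappa^{q-1}/\sigma$. When $\beta=0$, we have $\Gamma\asymp\delta\kappa^q+\delta^{q+1}(\kappa\sqrt K)^q$. This gives the following thresholds.

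\begin{corollary}[Tolerance of fSPA]\label{cor:tol}
Let $X=L^p[0,1]$ with $1<p<\infty$, and let $q=\max\{p,2\}$, $K\ge3$ and $\kappa\ge32$. Consider the pairs $(\beta,\delta)$ for which fSPA succeeds on every input satisfying Assumptions~\ref{a:error}--\ref{a:cond}. The supremum of such $\beta$ when $\delta=0$, and of such $\delta$ when $\beta=0$, satisfy
\[
\beta^*\asymp\frac{\sigma}{\sqrt K+\kappa^{q-1}},
\qquad
\delta^*\asymp\min\Big\{\kappa^{-q},\ (\kappa\sqrt K)^{-q/(q+1)}\Big\},
\]
with constants depending only on $p$.
\end{corollary}

The second term in $\delta^*$ comes from the main construction in the proof of part~(b). There, fSPA first selects about $K$ studies, each of which places weight $\delta$ on bases that have not yet been selected. Projecting these studies out shortens the distance between two of the remaining bases by a factor of order $\delta\sqrt K$, while their lengths stay of order $D$. The next step therefore faces a condition number of order $\kappa\delta\sqrt K$.

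Part~(a) also contradicts Theorem~A1 of \citet{shi} for large $K$. For orthonormal bases in $L^2$ and pure studies, that theorem bounds the basis error by $31\beta$ whenever $\beta\le1/450$. Our example has $\beta=K^{-1/2}$ and selects a function at distance $\sqrt{1-1/K}$ from every basis, so the bound fails for $K\ge450^2$. The gap in their proof is the inequality $2(K-2)\bar\Delta^2\le\sigma_*^2$, which their $K$-free condition does not imply. Their consistency theorem holds $K$ fixed and is not affected by this example.

Denoising at a radius below $\sigma/2$ does not prevent these failures. In our examples with $\cL\ge1/2$, distinct reported functions are at least $\sigma/2$ apart. If each study is repeated as often as the pruning threshold requires, the denoising step of \citet{shi} leaves the data unchanged.

\section{Optimal Basis Hunting in an Arbitrary Norm}\label{sec:opt}

We now remove the dependence on $K$, on $\kappa$ and on the norm. Define
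\[
\alpha=\min_k\dist\big(g_k,\conv\{g_l:l\ne k\}\big),\qquad
h=\min_k\dist\big(g_k,\aff\{g_l:l\ne k\}\big).
\]
We always have $\alpha\ge h\ge\sigma_*$, and $\sigma_*\ge\sigma$ under Assumption~\ref{a:cond}. Let $\cC=\conv\{\f{1},\dots,\f{m}\}$.

\subsection{Basis hunting with scaled hulls}

A study near a vertex cannot be reconstructed from the other studies once its neighbors are removed. This is the loner test of \citet{agkm}, who define neighbors by a ball. A ball fits a thin simplex poorly, so we use a half-size copy of $\cC$ instead.

\begin{algo}[Scaled-hull selection]\label{alg:hull}
The inputs are the reported functions, a norm and a tolerance $b\ge0$.
\begin{enumerate}
\item For each $j$, let $\cN_j=\{i:\dist(\f{i},\tfrac12\f{j}+\tfrac12\cC)\le2b\}$.
\item Call $j$ a \emph{candidate} if $\dist(\f{j},\conv\{\f{i}:i\notin\cN_j\})>2b$. The distance to the empty set is $+\infty$.
\item Join candidates $i$ and $j$ if $i\in\cN_j$ or $j\in\cN_i$. Return any one study from each connected component.
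\end{enumerate}
\end{algo}

The algorithm computes $m^2+m$ distances, each by a convex program in $O(m)$ variables. It does not take $K$ as an input.

\begin{theorem}[Guarantee for scaled-hull selection]\label{thm:hull}
Let $X$ be any real normed space with closed unit ball $B$, and suppose that Assumptions~\ref{a:error} and~\ref{a:pure} hold.
\begin{itemize}
\item[(a)] If $\delta=0$ and $28\beta<\alpha$, then Algorithm~\ref{alg:hull} with $b=\beta$ returns exactly $K$ studies, and $\cL\le8\beta/\alpha$. The convex hull of the selected functions is within Hausdorff distance $7\beta$ of $\cS$.
\item[(b)] Suppose that $\beta,h>0$ and $\delta+\beta/h\le1/32$. Run Algorithm~\ref{alg:hull} with $b=16/15$ in the norm whose unit ball is $U=\beta B+\delta(\cC-\cC)$. Then it returns exactly $K$ studies, and $\cL\le9(\delta+\beta/h)$.
\end{itemize}
\end{theorem}

The Hausdorff bound matters for prediction, because \textsc{MetaHunt} predicts within the convex hull of the selected functions. In part~(a), every possible target function is within $7\beta$ of that hull, whatever the conditioning.

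In part~(a), knowledge of $K$ can replace knowledge of $\beta$. As $b$ varies, each $\cN_j$ takes at most $m$ values, so $O(m^2)$ distances determine the outputs for all $b$. Among the outputs of size $K$, take one that minimizes the largest distance from a reported function to the selected hull. The choice $b=\beta$ shows that this distance is at most $8\beta$. Each $g_k$ is then within $10\beta$ of $G\bar\pi$ for some convex combination $\bar\pi$ of the selected weights. By Equation~\eqref{eq:sep} in the appendix, $\cL\le10\beta/\alpha$.

\subsection{Optimality}

\begin{theorem}[Lower bound for all selection rules]\label{thm:all}
Fix any normed space, any bases with $\alpha>0$, any $\beta\ge0$ and any $0\le\delta\le1/2$. For every selection rule, possibly randomized, there is an input satisfying Assumptions~\ref{a:error} and~\ref{a:pure} on which, with probability at least $1/2$,
\[
\cL\ge\max\big\{\delta,\ \min\{1/2,\ 2\beta/\alpha\}\big\}.
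\]
\end{theorem}

Hence, for every family of bases, the error bound in Theorem~\ref{thm:hull}(a) is optimal within a factor of four, and its threshold $\alpha/28$ is optimal within a factor of seven. The bases used for Theorem~\ref{thm:lower}(a) have $\alpha\le\sqrt2\sigma$. It follows that the minimax selection error under Assumptions~\ref{a:error}--\ref{a:cond} in $L^p[0,1]$ has order $\min\{1,\delta+\beta/\sigma\}$. Table~\ref{tab} summarizes the Hilbert case.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Error tolerated ($\delta=0$) & Impurity tolerated ($\beta=0$)\\
\midrule
SPA, sufficient \citep{gv14} & $\sigma/(\sqrt K\kappa^2)$ & \\
Preconditioned SPA, sufficient \citep{gv15} & $\sigma/K^{3/2}$ & \\
fSPA, exact order & $\sigma/(\sqrt K+\kappa)$ & $\min\{\kappa^{-2},(\kappa^2K)^{-1/3}\}$\\
Best selection rule, exact order & $\sigma$ & $1$\\
\bottomrule
\end{tabular}
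\caption{Worst-case tolerances in Hilbert space, up to constants, for $K\ge3$ and $\kappa\ge32$. The last two rows follow from Corollary~\ref{cor:tol} and Theorems~\ref{thm:hull} and~\ref{thm:all}.}
\label{tab}
\end{table}

\section{Concluding Remarks}

We have determined the worst-case selection error of fSPA in $L^p[0,1]$, jointly in the estimation error and the impurity, for $K\ge3$ and $\kappa\ge32$. The algorithm tolerates more estimation error than was known, but its tolerance declines with $K$ and $\kappa$ and vanishes in $L^1$ and $L^\infty$. Scaled-hull selection avoids each of these losses.

Our results have several limitations. First, they are worst-case statements, and fSPA may do better under random weights and errors. Second, the constants are not optimized, and the example behind the $K^{-1/3}$ threshold needs a very large $K$. Third, our matching bounds concern the selection error. We do not prove that the bound $CD\Gamma$ on the basis error is sharp, which is known for $q=2$ and $\delta=0$ \citep{bg}. Finally, Algorithm~\ref{alg:hull} costs more than fSPA, its guarantee for $\delta>0$ uses known bounds $\beta$ and $\delta$, and we have not evaluated it numerically.

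Two questions remain open. One is whether $h$ can be replaced by $\alpha$ in Theorem~\ref{thm:hull}(b). The other is whether the optimal tolerance can be reached in time nearly linear in $m$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Notation and proof strategy}

Let $N_s(x)=\dist(x,V_s)$ and $r_s=\max_kN_{s-1}(g_k)$. Each $N_s$ is a seminorm, $N_s\le N_{s-1}\le\|\cdot\|$, and $D\ge r_1\ge r_2\ge\cdots$. Put
\[
\lambda_0=\lambda8^{-q},\qquad
\tau=\frac{\sigma}{2(1+3\delta\sqrt K/\lambda_0)},\qquad
\zeta=\frac{2}{\lambda_0}\Big(\delta+\frac\beta\tau\Big),\qquad
\xi=\frac2\lambda\Big(\delta+\frac\beta D\Big)\Big(\frac D\tau\Big)^q .
\]
Since $\tau\le D$, we have $\delta+\beta/\tau\le(\delta+\beta/D)(D/\tau)^q$. Hence $\zeta+\xi\le C\Gamma$ for some $C=C(q,\lambda)$. We choose $c$ so small that the hypotheses of the theorem imply
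\begin{equation}\label{eq:small}
\zeta+\xi\le1/8,\qquad \beta\sqrt K\le\lambda_0\sigma/50 .
\end{equation}
In particular, $\beta\le\tau/16$.

We relabel the bases as we proceed, so that the study selected at step $s$ represents $g_s$. Split the other labels into those close to $s$ and those far from it:
\[
I_s=\{k\ne s:N_{s-1}(g_k-g_s)<r_s/8\},\qquad
O_s=\{k\ne s:N_{s-1}(g_k-g_s)\ge r_s/8\}.
\]
We prove the following two statements alternately, by induction.
\begin{itemize}
\item[$(\mathrm A_s)$] $N_s(Ga)\ge\tau\|a\|_2$ for every $a\in\R^K$ with $a_1=\dots=a_s=0$.
\item[$(\mathrm B_s)$] $r_s\ge\tau$, $N_{s-1}(g_k)\ge3r_s/4$ for all $k\in I_s$, and
\[
\sum_{k\in O_s}\pi_{i_sk}\le\zeta,\qquad \sum_{k\in I_s}\pi_{i_sk}\le\xi\,\frac{r_s}{D}.
\]
\end{itemize}
Statement $(\mathrm B_s)$ implies $\pi_{i_ss}\ge1-\zeta-\xi\ge7/8$.

\subsubsection{Lemmas}

The lemmas assume Assumptions~\ref{a:error}--\ref{a:uc} and Equation~\eqref{eq:small}, and $1\le s\le K$.

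\begin{lemma}\label{l:short}
If $t\le s$ and $\pi_{i_tt}\ge7/8$, then $N_s(g_t)\le\frac14\max\{\tau,r_{s+1}\}$.
\end{lemma}

\begin{lemma}\label{l:step}
If $(\mathrm A_{s-1})$ and $(\mathrm B_1),\dots,(\mathrm B_{s-1})$ hold, then $(\mathrm B_s)$ holds after a relabeling of $g_s,\dots,g_K$.
\end{lemma}

\begin{lemma}\label{l:sum}
If $(\mathrm B_1),\dots,(\mathrm B_s)$ hold, then $(\mathrm A_s)$ holds.
\end{lemma}

\subsubsection{Proof of the theorem}

Statement $(\mathrm A_0)$ follows from Assumption~\ref{a:cond}. By Lemmas~\ref{l:step} and~\ref{l:sum}, $(\mathrm B_s)$ holds for all $s\le K$. Thus $\cL\le\zeta+\xi\le\min\{1/8,C\Gamma\}$. The bound on the basis error follows from Equation~\eqref{eq:norm} and $\beta\le D\Gamma$, after enlarging $C$. \qed

\subsubsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:short}]
Since $\f{i_t}\in V_s$, we have $N_s(G\pi_{i_t})\le\beta$. The triangle inequality gives $\frac78N_s(g_t)\le\beta+\frac18r_{s+1}$. Using $\beta\le\tau/16$, we obtain $N_s(g_t)\le\frac{3}{14}\max\{\tau,r_{s+1}\}$.
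\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Write $N=N_{s-1}$, $r=r_s$ and $\pi=\pi_{i_s}$. By $(\mathrm A_{s-1})$, $r\ge\tau$. Lemma~\ref{l:short} then gives
\begin{equation}\label{eq:old}
N(g_t)\le r/4\qquad\text{for all }t<s .
\end{equation}
Choose $k$ with $N(g_k)=r$. Study $\nu_k$ satisfies $N(\f{\nu_k})\ge(1-2\delta)r-\beta$. The selected study has at least this residual, so $N(G\pi)\ge r-2(\delta r+\beta)$.

By the Hahn--Banach theorem, there is a linear functional $\varphi$ with $|\varphi|\le N$ and $\varphi(G\pi)=N(G\pi)$. The numbers $d_k=r-\varphi(g_k)$ are nonnegative, and
\begin{equation}\label{eq:budget}
\sum_k\pi_kd_k\le2(\delta r+\beta)\le\lambda_0\zeta r\le r/8 .
\end{equation}
A label $k$ that minimizes $d_k$ therefore has $N(g_k)\ge7r/8$. By Equation~\eqref{eq:old}, this label is at least $s$, and we relabel it as $s$. Every $k\in I_s$ then has $N(g_k)\ge3r/4$, so $k>s$. It follows from $(\mathrm A_{s-1})$ that $N(g_k-g_s)\ge\tau$ for $k\in I_s$.

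Fix $k\ne s$. Since $V_{s-1}$ is finite-dimensional, there are $x\in g_k+V_{s-1}$ and $y\in g_s+V_{s-1}$ of norm at most $r$. By the minimality of $d_s$ and Assumption~\ref{a:uc},
\[
d_k\ge\frac{d_k+d_s}2\ge r-\Big\|\frac{x+y}2\Big\|
\ge\lambda r\Big(\frac{\|x-y\|}{r}\Big)^q
\ge\lambda r\Big(\frac{N(g_k-g_s)}{r}\Big)^q .
\]
For $k\in O_s$, this is at least $\lambda_0r$, so Equation~\eqref{eq:budget} gives $\sum_{k\in O_s}\pi_k\le\zeta$. For $k\in I_s$, it is at least $\lambda\tau^qr^{1-q}$, so
\[
\sum_{k\in I_s}\pi_k\le\frac{2(\delta D+\beta)r^{q-1}}{\lambda\tau^q}
=\xi\Big(\frac rD\Big)^{q-1}\le\xi\,\frac rD .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sum}]
\emph{Step 1: Summing the weights on close labels.}
Suppose that $k\in I_t\cap I_{t'}$ with $t<t'\le s$. By $(\mathrm B_t)$, $(\mathrm B_{t'})$ and Lemma~\ref{l:short},
\[
\tfrac34r_{t'}\le N_{t'-1}(g_k)\le N_t(g_k)\le N_{t-1}(g_k-g_t)+N_t(g_t)\le\tfrac18r_t+\tfrac14r_t .
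\]
Thus $r_{t'}\le r_t/2$. Summing a geometric series gives, for each $k$,
\begin{equation}\label{eq:rows}
\sum_{t\le s:\,k\in I_t}\pi_{i_tk}\le\frac\xi D\sum_{t\le s:\,k\in I_t}r_t\le2\xi .
\end{equation}

\emph{Step 2: Decomposing the selected weights.}
Let $H$ be the $K\times s$ matrix with columns $\pi_{i_1},\dots,\pi_{i_s}$, and let $J$ have columns $e_1,\dots,e_s$. Write $H-J=E_0+E_I+E_O$, where the three matrices contain the entries $(k,t)$ with $k=t$, $k\in I_t$ and $k\in O_t$, respectively.

The spectral norm of $E_0$ is at most $1/8$. The matrix $E_I$ is nonnegative, with column sums at most $\xi$ and, by Equation~\eqref{eq:rows}, row sums at most $2\xi$. By the Schur test, its spectral norm is at most $\sqrt2\xi\le\sqrt2/8$. Hence, for $v\in\R^s$,
\[
\|(E_0+E_I)v\|_2\le\tfrac12\|v\|_2,\qquad
\|E_Ov\|_2\le\zeta\|v\|_1,\qquad
\|(H-J)v\|_1\le\tfrac14\|v\|_1 .
\]

\emph{Step 3: Bounding the residual.}
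Let $a_1=\dots=a_s=0$, let $v\in\R^s$, and put $z=a-Hv$. The vectors $a$ and $Jv$ have disjoint supports. Therefore $\|z\|_1\ge\frac34\|v\|_1$, which gives $\|v\|_1\le\frac43\sqrt K\|z\|_2$. Moreover,
\[
\|z\|_2\ge\sqrt{\|a\|_2^2+\|v\|_2^2}-\tfrac12\|v\|_2-\zeta\|v\|_1
\ge\tfrac{\sqrt3}{2}\|a\|_2-\tfrac43\zeta\sqrt K\|z\|_2 .
\]
By the definitions of $\tau$ and $\zeta$ and Equation~\eqref{eq:small},
\[
\tau\big(1+\tfrac43\zeta\sqrt K\big)
=\tau\Big(1+\frac{8\delta\sqrt K}{3\lambda_0}\Big)+\frac{8\beta\sqrt K}{3\lambda_0}\le0.56\,\sigma .
\]
Together, the last two displays give $\sigma\|z\|_2\ge1.5\,\tau\|a\|_2$. Finally,
\[
\Big\|Ga-\sum_{t\le s}v_t\f{i_t}\Big\|\ge\sigma\|z\|_2-\beta\|v\|_1\ge0.97\,\sigma\|z\|_2\ge\tau\|a\|_2 .
\]
Taking the infimum over $v$ proves $(\mathrm A_s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Notation and proof strategy}

The algorithm depends only on the norm restricted to the span of the data. We may therefore work in any norm on $\R^K$ that embeds isometrically in $L^p[0,1]$. Independent Gaussian variables embed Euclidean space in $L^p[0,1]$ for $p<\infty$, and every finite-dimensional normed space embeds in $L^\infty[0,1]$. For part~(b), we fix a Euclidean unit vector $e$ and use
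\begin{equation}\label{eq:mixed}
\|x\|=\big(\|x-\langle x,e\rangle e\|_2^q+|\langle x,e\rangle|^q\big)^{1/q},
\qquad\text{so that}\qquad \|x\|_2/\sqrt2\le\|x\|\le\|x\|_2 .
\end{equation}
For $p\le2$, this norm is Euclidean. For $p>2$, it is realized by Gaussian variables on $[0,1/2]$ and a multiple of the indicator of $(1/2,1]$.

In parts~(b) and~(c), we may assume $\beta<\sigma/\sqrt K$, since part~(a) applies otherwise. In particular, $\beta<D$. We may also assume $\beta+\delta>0$, since otherwise $\Gamma=0$. For some $t\in(0,1/2]$, all of the examples for these parts contain the studies
\begin{equation}\label{eq:four}
\begin{gathered}
\f{1}=(1-\delta)g_1+\delta g_3,\qquad \f{2}=(1-\delta)g_2+\delta g_3,\qquad \f{3}=g_3,\\
\f{K+1}=(1+\beta/D)\{(1-t)g_1+tg_2\}.
\end{gathered}
\end{equation}
Studies $1,\dots,K$ are observed without error. Study $K+1$ has weights $(1-t)e_1+te_2$ and error at most $\beta$. If it is selected, then $\cL\ge t$. Write $u=(g_1+g_2)/2$ and $w=(g_1-g_2)/2$.

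\begin{lemma}\label{l:decoy}
Let $N$ be the distance to the span of the functions selected before some step, and let $\psi(x)=N(u+xw)$ for $x\in\R$. Suppose that $\psi$ is even, $\psi(0)>0$, $\psi(2)\le(1+\gamma)\psi(0)$, and $N(\f{k})\le\frac34\psi(0)$ for $3\le k\le K$. If $16t\gamma<\delta+\beta/D$, then this step selects study $K+1$.
\end{lemma}

\begin{proof}
The function $\psi$ is convex and even, so $N(g_1)=N(g_2)=\psi(1)\ge\psi(0)$. Hence each of the studies $1,\dots,K$ has residual at most $(1-\delta/4)\psi(1)$. By convexity,
\[
\psi(1)-\psi(1-2t)\le2t\{\psi(2)-\psi(1)\}\le2t\gamma\psi(1).
\]
Since $\beta<D$, it follows that
\[
N(\f{K+1})=(1+\beta/D)\psi(1-2t)\ge(1+\beta/D-4t\gamma)\psi(1)>(1-\delta/4)\psi(1).\qedhere
\]
\end{proof}

\subsubsection{Proof of the theorem}

\paragraph{Part (a).}
In Euclidean $\R^K$, take $g_k=\sigma e_k$ and $\bar g=K^{-1}\sum_kg_k$. For $k\le K$, study $k$ is pure and reports $g_k-\bar g$. Its error is $\sigma/\sqrt K\le\beta$. Study $K+1$ has uniform weights and reports $\bar g$. The reports span $\R^K$, so fSPA selects $K$ linearly independent ones. The first $K$ reports sum to zero. Hence study $K+1$ is selected, and $\cL\ge1-1/K$.

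\paragraph{Part (b), first construction: two nearly parallel bases.}
Use the norm~\eqref{eq:mixed} with $e=e_2$, and take
\[
g_1=\tfrac D2e_1+2\sigma e_2,\qquad g_2=\tfrac D2e_1-2\sigma e_2,\qquad \f{k}=g_k=2\sigma e_k\quad(3\le k\le K).
\]
The remaining studies are given by Equation~\eqref{eq:four}. The bases have norm at most $D$, and the Euclidean singular values of $G$ are at least $2\sigma$, so Assumptions~\ref{a:error}--\ref{a:cond} hold. At the first step, $\psi(x)=\frac D2(1+|4x/\kappa|^q)^{1/q}$, and $2\sigma\le\frac34\psi(0)$. Lemma~\ref{l:decoy} therefore applies with
\begin{equation}\label{eq:g1}
\gamma=(8/\kappa)^q .
\end{equation}

\paragraph{Part (b), second construction: accumulated impurity.}
Suppose that $\delta\sqrt K>144$ and $\kappa^2\le K$. Let $L=\lfloor(K-3)/2\rfloor$, so that $2L\ge K/4$. Choose disjoint sets $A_1,A_2\subset\{4,\dots,K\}$ of size $L$, and let $A=A_1\cup A_2$. Use the norm~\eqref{eq:mixed} with $e=(\mathbf 1_{A_1}-\mathbf 1_{A_2})/\sqrt{2L}$. Define
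\[
g_k=\tfrac D8e_k\quad(k\le3),\qquad g_k=De_k-(D-2\sigma)\langle e_k,e\rangle e\quad(k\in A).
\]
If one label $k$ is left over, put $\f{k}=g_k=2\sigma e_k$. The matrix $G$ is symmetric with eigenvalues in $[2\sigma,D]$, so Assumption~\ref{a:cond} holds. In addition to the studies in Equation~\eqref{eq:four}, take
\[
\f{k}=(1-\delta)g_k+\tfrac\delta3(g_j+2g_3)\qquad(k\in A_j,\ j=1,2).
\]
Assumptions~\ref{a:error} and~\ref{a:pure} hold.

\emph{Step 1: The first $2L$ selections are the studies in $A$.}
For $k\in A$, let $y_k=G^{-1}e_k$. Since $\kappa^2\le K\le8L$,
\[
\|y_k\|_2^2\le D^{-2}+(8L\sigma^2)^{-1}\le2D^{-2}.
\]
We have $\langle y_k,\f{k}\rangle=1-\delta\ge1/2$, and $y_k$ is orthogonal to every other report. By Equation~\eqref{eq:mixed}, $\f{k}$ is at distance at least $D/4$ from the span of the other reports. Every report outside $A$ has norm less than $D/4$. The claim follows by induction on the steps.

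Let $V$ be the span of the reports in $A$, and let $N=\dist(\cdot,V)$.

\emph{Step 2: The midpoint $u$ keeps a large residual.}
The vector $y=e_1+e_2-\frac12e_3$ is orthogonal to $V$ and to $e$. Thus $|\langle y,x\rangle|\le\frac32N(x)$ for all $x$. Since $\langle y,u\rangle=D/8$, we obtain $N(u)\ge D/12$.

Summing the reports in $A$ gives $(1-\delta)D\mathbf 1_A+\frac{2\delta L}{3}(u+2g_3)\in V$. Therefore
\[
N(u+2g_3)\le\frac{3D}{\delta\sqrt{2L}}\le\frac{6D}{\delta\sqrt K}\le\frac D{24}\le\frac{N(u)}2 ,
\]
and so $N(g_3)\le\frac34N(u)$. A leftover study has residual at most $2\sigma\le D/16\le\frac34N(u)$, and the studies in $A$ have residual zero.

\emph{Step 3: The difference $w$ becomes short.}
Subtracting the sum of the reports in $A_2$ from the sum of those in $A_1$ gives $2(1-\delta)\sigma\sqrt{2L}\,e+\frac{2\delta L}{3}w\in V$. Hence
\[
w+\omega e\in V,\qquad \omega=\frac{6(1-\delta)\sigma}{\delta\sqrt{2L}}\le\frac{12\sigma}{\delta\sqrt K}.
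\]
Let $\Pi$ exchange coordinates $1$ and $2$, and exchange the coordinates in $A_1$ with those in $A_2$ in pairs. This map is an isometry that preserves $V$, fixes $u$, and changes the signs of $w$ and $e$. In particular, $\psi$ is even.

Averaging a minimum-norm element of $u+V$ with its image under $\Pi$ gives $u^*\in u+V$ with $\|u^*\|=N(u)$ and $\langle u^*,e\rangle=0$. Consequently,
\[
\psi(2)\le\|u^*-2\omega e\|=\{N(u)^q+(2\omega)^q\}^{1/q}\le\{1+(24\omega/D)^q\}\,\psi(0).
\]
Lemma~\ref{l:decoy} thus applies at step $2L+1$ with
\begin{equation}\label{eq:g2}
\gamma=\Big(\frac{288}{\kappa\delta\sqrt K}\Big)^q .
\end{equation}

\paragraph{Part (b), conclusion.}
Let $t=\min\{1/2,c_q\Gamma\}$. It remains to check that $(\delta+\beta/D)/\gamma>16t$ for one of the constructions.
\begin{itemize}
\item If $\delta\sqrt K\le144$, Equation~\eqref{eq:g1} gives $(\delta+\beta/D)/\gamma\ge\Gamma/1160^q\ge17t$.
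\item If $\delta\sqrt K>144$ and $\kappa^2>K$, then $\delta\kappa>144$. Equation~\eqref{eq:g1} gives $\delta/\gamma>144\cdot32^{q-1}/8^q>8\ge16t$.
\item If $\delta\sqrt K>144$ and $\kappa^2\le K$, Equation~\eqref{eq:g2} gives $(\delta+\beta/D)/\gamma\ge\Gamma/576^q\ge17t$.
\end{itemize}

\paragraph{Part (c).}
Use the first construction with the norm
\[
\|x\|=\max\{|x_1|,|x_2|\}+\|(x_3,\dots,x_K)\|_2\ge\|x\|_2/\sqrt2 .
\]
This norm embeds in $L^\infty[0,1]$. It also embeds in $L^1[0,1]$, because $\max\{|x_1|,|x_2|\}=(|x_1+x_2|+|x_1-x_2|)/2$. Assumptions~\ref{a:error}--\ref{a:cond} hold as before. At the first step, $\psi(x)=\max\{D/2,2\sigma|x|\}$, so $\psi(2)=\psi(0)$. Lemma~\ref{l:decoy} applies with $\gamma=0$ and $t=1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:hull}}

The definition of $\alpha$ gives, for all $k$ and all $\pi\in\Delta_{K-1}$,
\begin{equation}\label{eq:sep}
\|G\pi-g_k\|\ge(1-\pi_k)\alpha .
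\end{equation}
Both parts of the theorem follow from the next lemma. In it, $\alpha$ is computed in the norm used by the algorithm.

\begin{lemma}\label{l:hull}
Suppose that $\|\f{i}-G\pi_i\|\le b$ for all $i$, that $\|\f{\nu_k}-g_k\|\le b$ for all $k$, and that $28b<\alpha$. Then Algorithm~\ref{alg:hull} returns exactly $K$ studies, $\cL\le8b/\alpha$, and the convex hull $\hat\cS$ of the selected functions is within Hausdorff distance $7b$ of $\cS$.
\end{lemma}

\begin{proof}
By the hypotheses, every point of $\cC$ is within $b$ of $\cS$, and every point of $\cS$ is within $b$ of $\conv\{\f{\nu_1},\dots,\f{\nu_K}\}\subset\cC$. Also, $j\in\cN_j$ for all $j$.

\emph{Step 1: Each $\nu_k$ is a candidate.}
If $\pi_{ik}\ge1/2$, then $G\pi_i\in\frac12g_k+\frac12\cS$. Hence $\f{i}$ is within $b+b/2+b/2$ of $\frac12\f{\nu_k}+\frac12\cC$, and $i\in\cN_{\nu_k}$. All studies outside $\cN_{\nu_k}$ therefore have $\pi_{ik}<1/2$. By Equation~\eqref{eq:sep}, the convex hull of their reports is at distance at least $\alpha/2-2b>2b$ from $\f{\nu_k}$.

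\emph{Step 2: Each candidate is nearly pure.}
Let $j$ be a candidate. Its report is within $2b$ of $\conv\{\f{\nu_1},\dots,\f{\nu_K}\}$, so $\nu_k\in\cN_j$ for some $k$. In this case, we say that $j$ has type $k$. There is then $\pi'\in\Delta_{K-1}$ with
\begin{equation}\label{eq:type}
\big\|g_k-\tfrac12\f{j}-\tfrac12G\pi'\big\|\le b+2b+b/2=7b/2 .
\end{equation}
For any $\pi\in\Delta_{K-1}$, applying Equation~\eqref{eq:sep} to $(\pi+\pi')/2$ gives
\begin{equation}\label{eq:anyrep}
(1-\pi_k)\alpha\le7b+\|\f{j}-G\pi\| .
\end{equation}
Taking $\pi=\pi_j$ yields $1-\pi_{jk}\le8b/\alpha<1/2$. Each candidate therefore has exactly one type, and $\nu_k$ has type $k$.

\emph{Step 3: The components are the types.}
A candidate of type $k$ is equal or adjacent to $\nu_k$. Conversely, suppose that $j$ has type $k$ and that $j\in\cN_i$ for a candidate $i$. Then $\|\f{j}-G(\pi_i+\pi'')/2\|\le3b$ for some $\pi''\in\Delta_{K-1}$. Equation~\eqref{eq:anyrep} gives $(1-\pi_{ik})\alpha/2\le10b$, so that
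\[
\pi_{ik}\ge1-20b/\alpha>8b/\alpha .
\]
By Step~2, a candidate of any other type has weight at most $8b/\alpha$ on $g_k$. Hence $i$ has type $k$. There are thus exactly $K$ components, and $\cL\le8b/\alpha$.

\emph{Step 4: The Hausdorff distance.}
Let $d=\max_k\dist(g_k,\hat\cS)$. By convexity, every point of $\cS$ is within $d$ of $\hat\cS$. Equation~\eqref{eq:type}, applied to the selected study of each type, gives $d\le7b/2+d/2$. Hence $d\le7b$. In the other direction, every point of $\hat\cS\subset\cC$ is within $b$ of $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Part~(a) is Lemma~\ref{l:hull} with $b=\beta$.

For part~(b), the set $U$ is closed, bounded, convex and symmetric, and it contains $\beta B$. It is therefore the unit ball of a norm $\|\cdot\|_U$. We verify the hypotheses of Lemma~\ref{l:hull} in this norm. Assumption~\ref{a:error} gives $\|\f{i}-G\pi_i\|_U\le1$.

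Let $P$ be the matrix with columns $\pi_{\nu_1},\dots,\pi_{\nu_K}$. Each column of $P-I$ has $\ell_1$ norm at most $2\delta$, so $P$ is invertible. The vector $v=P^{-1}(\pi_{\nu_k}-e_k)$ satisfies $\|v\|_1\le2\delta/(1-2\delta)$, and its entries sum to zero. Hence
\[
G\pi_{\nu_k}-g_k=\sum_lv_l\,G\pi_{\nu_l}\in\frac{\delta}{1-2\delta}(\cC-\cC)+\frac{2\delta\beta}{1-2\delta}B .
\]
Adding the estimation error of study $\nu_k$ gives $\|\f{\nu_k}-g_k\|_U\le1/(1-2\delta)\le16/15=b$.

It remains to bound the separation $\alpha_U$ in the new norm. If $\sum_la_l=0$, then $\|Ga\|\ge h|a_k|$. By the Hahn--Banach theorem, there is a linear functional $\ell_k$ on $X$, of norm at most $1/h$, with $\ell_k(Ga)=a_k$ for all such $a$. It is at most $1+2\beta/h$ on $\cC-\cC$. Writing $\rho=\delta+\beta/h\le1/32$, we obtain
\[
\sup_U\ell_k\le\frac\beta h+\delta\Big(1+\frac{2\beta}h\Big)\le\rho+\frac{\rho^2}{2}\le\frac{65}{64}\rho .
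\]
For every $y\in\conv\{g_l:l\ne k\}$, we have $\ell_k(g_k-y)=1$. Therefore $\alpha_U\ge64/(65\rho)>31>28b$. Lemma~\ref{l:hull} now shows that exactly $K$ studies are returned and that $\cL\le8\cdot\frac{16}{15}\cdot\frac{65}{64}\rho\le9\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

First, take $K$ error-free studies with weights $(1-\delta)e_k+\delta e_{k+1}$, where the indices are cyclic. Every selection has $\cL\ge\delta$.

Second, let $t=\min\{1/2,2\beta/\alpha\}$. Choose $k$ and $\pi^0\in\Delta_{K-1}$ with $\pi^0_k=0$ and $\|g_k-G\pi^0\|=\alpha$. Take $K$ pure studies and one mixed study with weights $(1-t)e_k+t\pi^0$. The true function of the mixed study is at distance $t\alpha\le2\beta$ from $g_k$. Let the mixed study and the $k$-th pure study both report the midpoint of their true functions, and let the other studies report without error.

Exchanging the weights of these two studies gives a second admissible input with the same reports. On either input, $\cL<t$ requires that the rule select exactly the $K$ pure studies. This set of indices differs between the two inputs, so on one of them it is selected with probability at most $1/2$. The theorem follows by using whichever construction gives the larger bound. \qed

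\end{document}
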